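# Generic identifiability of hidden cell states, growth and rotations from a single snapshot

Claude

*Autonomous unpublished manuscript*

## Abstract

A snapshot of a cell population is thought to leave four features of its dynamics undetermined: cell entry and exit, noise, rotations in expression space, and hidden cell states. We show that for generic gene networks these features can be identified together, among models built from functions of fewer than all genes.

We consider $d\ge3$ genes with constant isotropic noise, linear degradation, and smooth bounded rates of production, growth and switching. Cells occupy $m$ hidden states, each with a connected wiring diagram and its own generic regulatory functions. Only the exact steady-state density, summed over hidden states, is observed, and only on an open set. A rival model may have any finite number of hidden states. Its coefficients may be any finite superpositions of smooth functions of at most $d-1$ variables.

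We prove that every such rival has at least $m$ states. If it has exactly $m$, its equations are the true ones, up to relabeling and one scalar factor each. These factors are constants if the rival has constant noise. The threshold $d-1$ is sharp. The results concern identifiability and give no sample size bounds.

## Introduction

Single cell measurements destroy the cells they describe, so dynamics must be inferred from the distribution of states in a population. Weinreb, Wolock, Tusi, Socolovsky and Klein [1] wrote this problem as a population balance equation and listed four reasons why it has no unique solution. Proliferation and loss can be traded against movement. Noise can be traded against drift. Rotations leave the density unchanged. Unmeasured properties of a cell can superpose different dynamics on the same expression states.

Their method, Population Balance Analysis (PBA), takes growth and noise as inputs, excludes hidden states, and assumes that the drift is the gradient of a potential. They observed that the last assumption makes every regulatory interaction symmetric, which is implausible for real networks.

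One way around these limits is to collect more data, such as lineage trees [2] or time courses [3–5]. Another is to assume a network structure. For one stationary distribution, most results of this kind concern linear drifts [6–8], including recent work with latent variables [9]. The closest nonlinear results are due to Schwank and Drton. They recover a drift on a given acyclic graph [10], and on a given graph without two-cycles under a convexity condition on the density [11]. Their conditions are explicit, whereas ours will be generic. Those nonlinear results concern a fully observed diffusion that conserves mass.

Here we ask whether all four unknowns can be left free at once. We replace the symmetry assumption by a restriction on how a model is written: no single ingredient of its formulas may be an arbitrary function of all the genes. The wiring diagram, growth rates, noise, number of hidden states and switching rates are all unknown. For generic networks, the smallest model of this kind that fits the snapshot is essentially unique.

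The reason is that the steady state of a generic network is far more complicated than the network itself. Each regulatory function may involve only two genes, yet the density depends irreducibly on all of them. The alternative explanations in [1] are built from that density and inherit its complexity.

## Results

### A population balance model with hidden states

Let $x\in\mathbb R^d$ be the expression state of a cell and $z\in\{1,\dots,m\}$ its hidden state. At steady state the densities $c_z(x)$ satisfy

$$
\frac{D_z}{2}\Delta c_z-\nabla\cdot(J_zc_z)+R_zc_z+\sum_{y\ne z}(q_{zy}c_y-q_{yz}c_z)=0. \tag{1}
$$

Here $q_{zy}(x)\ge0$ is the rate of switching from $y$ to $z$, and

$$
J_{z,i}(x)=f_{z,i}(x)-\gamma_{z,i}x_i,\qquad R_z(x)=r_z(x)-\lambda .
$$

The **snapshot** is $c=\sum_zc_z$. For $m=1$, Eq. (1) is the steady state of Eq. (2) in [1].

We fix arbitrary constants $D_z,\gamma_{z,i}>0$. We also fix $r_z$ and $q_{zy}$ in $C_b^\infty$, the space of smooth functions that are bounded together with all derivatives.

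The hidden states are partitioned into classes. Cells do not switch between classes, and within a class the graph of nonzero switching rates is strongly connected. Each class has a prescribed positive mass and its own constant $\lambda$, chosen to make it stationary (Lemma 1). This covers both permanent labels and freely switching states.

For each state $z$ and gene $i$, fix a collection $\mathcal I_{z,i}$ of nonempty *input sets* of genes. It contains $\{i\}$ and is closed under taking nonempty subsets. The production rates have the form

$$
f_{z,i}(x)=\sum_{I\in\mathcal I_{z,i}}f_{z,i,I}(x_I).
$$

The wiring diagram of state $z$ has an arrow $j\to i$ when $j\neq i$ and $\{j\}\in\mathcal I_{z,i}$. We assume that each diagram is **connected** when directions are ignored. Feedback loops and hubs are allowed. Additive regulation, in which all input sets are singletons, is a special case.

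Let $\mathcal F\subset(C_b^\infty)^{md}$ be any closed linear space of such networks $f$ that contains every single term $f_{z,i,I}\in C_c^\infty(\mathbb R^I)$. In particular, the regulatory functions of different hidden states vary independently.

A *random network* is a series $\sum_na_n\varphi_n$ that converges almost surely in $\mathcal F$, where the $\varphi_n$ span a dense subspace and the $a_n$ are independent and have densities. For example, Gaussian bumps with sufficiently rapidly decaying coefficients give real-analytic random networks.

### Rival models may use any smooth functions of fewer than $d$ arguments

Call a function on an open set $U\subset\mathbb R^d$ **composite** if it is obtained from the coordinates by finitely many substitutions into smooth functions of at most $d-1$ arguments. Each of these functions must be smooth on an open set containing the range of its arguments.

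For $d\ge3$, composite functions are closed under sums, products, partial derivatives and reciprocals of nonvanishing functions. They include all neural networks with smooth activations. They also include arbitrary smooth functions of any $d-1$ composite features.

A **rival** on a connected open set $U$ consists of smooth functions $c'_1,\dots,c'_{m'}$ with $\sum_zc'_z=c$ on $U$, satisfying

$$
\frac12\sum_{i,j}\partial_i\partial_j(D'_{z,ij}c'_z)-\nabla\cdot(J'_zc'_z)+R'_zc'_z+\sum_{y\ne z}(q'_{zy}c'_y-q'_{yz}c'_z)=0. \tag{2}
$$

The matrices $D'_z(x)$ are symmetric and positive definite, and all entries of $D',J',R',q'$ are composite. A rival need not be generic or sparse. The true model is itself a rival whenever its input sets have at most $d-1$ elements and $r,q$ are composite.

### One snapshot determines a generic network and its hidden states

**Theorem 1.** *Let $d\ge3$ and $m\ge1$, and fix the data above, with connected wiring diagrams. There is a residual set of networks $f\in\mathcal F$, of probability one for every random network, with the following property. For every connected open set $U$ and every rival on $U$ with $m'$ states:*

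*(a) $m'\ge m$.*

*(b) If $m'=m$, the states can be relabeled so that the operator in the $z$th equation of (2) is $h_z(x)$ times the operator in the $z$th equation of (1), for some smooth $h_z>0$ on $U$.*

Multiplying an equation by a scalar does not change its solutions, so the factors $h_z$ cannot be removed. A mild assumption on the noise makes them constants.

**Corollary 2.** *In Theorem 1(b), suppose that each $D'_{z,ii}$ is constant or depends only on $x_i$. Then the $h_z$ are constants, and on $U$*

$$
D'_z=h_zD_z\,\mathrm{Id},\qquad J'_z=h_zJ_z,\qquad q'_{zy}=h_zq_{zy},\qquad R'_z=h_zR_z+\sum_{y\neq z}(h_y-h_z)q_{yz}.
$$

Thus the snapshot gives the number of hidden states, and the full drift within each state up to a unit of time. This includes the rotational part of the drift. One known rate per state, such as $D_z$, then fixes every coefficient. Without switching, the growth rates are also determined up to the same units of time.

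### The landscape of a generic network couples all genes

**Corollary 3.** *Let $f$ be as in Theorem 1. Suppose that a smooth potential $F$ satisfies the PBA equation*

$$
\tfrac12D'\Delta c+\nabla\cdot(c\nabla F)+R'c=0
$$

*on an open set $U$, with constant $D'>0$ and composite $R'$. Then $F$ is not composite on any nonempty open subset of $U$. Moreover, $\partial_1\cdots\partial_dF$ and every $\partial_i\partial_jF$ with $i\ne j$ are nonzero on dense open subsets of $U$.*

In a landscape, the influence of gene $j$ on gene $i$ is $-\partial_i\partial_jF$. Read as a network, the fitted landscape is therefore a complete graph, even when the true network is a chain.

### The main restrictions are necessary

1) *The threshold $d-1$ is sharp.* If functions of $d$ arguments are allowed, every snapshot is explained by one state with $D'=\mathrm{Id}$, $R'=0$ and $J'=\frac12\nabla\log c$.

2) *Only the smallest rival can be unique.* Any hidden state can be split into two identical copies.

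3) *Exceptional networks exist.* Take $m=1$, $R=0$ and $J=-\nabla F$ with $F$ composite. For every constant antisymmetric matrix $A$, the composite drift $J+A\nabla F$ has the same snapshot $e^{-2F/D}$, up to normalization. These symmetric networks are therefore among the exceptions to Theorem 1.

4) *Connectedness cannot simply be dropped.* For $m=1$ and $R=0$, disconnected groups of genes can run on separate clocks.

### How the proof works

The proof, given in the Theory Supplement, has three steps.

First, the free Taylor coefficients of the $c_z$ at a point are algebraically independent of each other and of those of the network. We show this by differentiating the steady state along rapidly oscillating perturbations and examining poles in their frequencies. Repeated linearization along waves is borrowed from nonlinear inverse problems [12]. The recursion that results resembles those used for scattering amplitudes [13].

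Second, we differentiate a rival's equations with respect to these independent *numbers*, using derivations of the field $\mathbb R$. Composite coefficients contribute only negligible terms. This step draws on Ostrowski's work on superpositions [14] and on standard methods of differential algebra [15,16].

Third, we separate the hidden states with a Wronskian, as in the observability test for linear systems [17].

## Discussion

**What the limits on inference depend on.** The four ambiguities of [1] are real when a model may contain arbitrary functions of the whole expression state. Theorem 1 shows that, in the setting studied here, excluding such functions generically removes them, apart from the factors $h_z$. A related phenomenon is known for open quantum systems, where local dynamics can often be learned from a steady state [18].

**Landscapes and mechanisms.** A landscape can reproduce a snapshot exactly and still have none of the simplicity of the network that produced it. Corollary 3 makes this side of the paradox raised in [1] precise. It does not explain why landscapes often predict fates well.

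**What is not proved.** We assume an exact density and give no stability estimate or test for genericity of a particular network. Composite functions include all polynomials and so can approximate any smooth drift locally. A statistical guarantee will therefore need bounds on model complexity. We do not treat measurement noise, transient populations, continuous hidden variables, or hidden states constrained to share most of their regulatory functions. Growth is identified only as a net rate.

## References

1. Weinreb C, Wolock S, Tusi BK, Socolovsky M, Klein AM (2018) Fundamental limits on dynamic inference from single-cell snapshots. *PNAS* 115:E2467–E2476.
2. Hormoz S, et al. (2016) Inferring cell-state transition dynamics from lineage trees and endpoint single-cell measurements. *Cell Syst* 3:419–433.
3. Guan V, et al. (2024) Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.
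4. Nguyen ND, Malysheva V (2026) Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060.
5. Yu P, Li Q (2026) On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814.
6. Dettling P, Homs R, Améndola C, Drton M, Hansen NR (2023) Identifiability in continuous Lyapunov models. *SIAM J Matrix Anal Appl* 44:1799–1821.
7. Améndola C, Boege T, Hollering B, Misra P (2025) Structural identifiability of graphical continuous Lyapunov models. arXiv:2510.04985.
8. Recke CO, Hansen NR (2026) Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142.
9. Garcez Vicente AL, Salehkaleybar S (2026) Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.
10. Schwank R, Drton M (2026) Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467.
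11. Schwank R, Drton M (2026) Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288.
12. Kurylev Y, Lassas M, Uhlmann G (2018) Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. *Invent Math* 212:781–857.
13. Berends FA, Giele WT (1988) Recursive calculations for processes with n gluons. *Nucl Phys B* 306:759–808.
14. Ostrowski A (1920) Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math Z* 8:241–298.
15. Johnson J (1969) Kähler differentials and differential algebra. *Ann Math* 89:92–98.
16. Ax J (1971) On Schanuel's conjectures. *Ann Math* 93:252–268.
17. Silverman LM, Meadows HE (1967) Controllability and observability in time-variable linear systems. *SIAM J Control* 5:64–73.
18. Bairey E, Guo C, Poletti D, Lindner NH, Arad I (2020) Learning the dynamics of open quantum systems from their steady states. *New J Phys* 22:032001.
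19. Shubin MA (2001) *Pseudodifferential Operators and Spectral Theory* (Springer), Chapter IV.
20. Ouhabaz EM (2005) *Analysis of Heat Equations on Domains* (Princeton), Chapter 2.
21. Kato T (1976) *Perturbation Theory for Linear Operators* (Springer), Chapter VII.
22. Hotta R, Takeuchi K, Tanisaki T (2008) *D-Modules, Perverse Sheaves, and Representation Theory* (Birkhäuser), Appendix D.

## THEORY SUPPLEMENT

Write $\mathbf c=(c_z)_z$, and write Eq. (1) as $\mathcal L\mathbf c=0$. Dividing the $z$th equation by $D_z/2$ gives

$$
(P\mathbf c)_z:=\Delta c_z+b_z\cdot\nabla c_z+\sum_yV_{zy}c_y=0,\qquad b_z=-2J_z/D_z, \tag{3}
$$

for a matrix of functions $V$. Throughout, $p(\xi)=\sum_i\xi_i^2$. Since $d\ge3$, this polynomial is irreducible over every field of characteristic zero. The monomials $\xi^\alpha$ with $\alpha_1\le1$ are linearly independent modulo $p$, and hence as functions on the complex cone $p=0$.

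### 1. The steady state depends analytically on the network

Fix $0<\varepsilon<\min_{z,i}2\gamma_{z,i}/D_z$. Let $\mathcal H^s$ consist of the vectors $e^{-\varepsilon|x|^2/2}u$ with $x^\alpha\partial^\beta u\in L^2$ for $|\alpha|+|\beta|\le s$. Let $\mathcal H^\infty=\bigcap_s\mathcal H^s$, and let $\kappa$ be the number of classes.

**Lemma 1.** *For each $f$ there are unique $\lambda\in\mathbb R^\kappa$ and strictly positive $\mathbf c\in\mathcal H^\infty$ solving Eq. (1) with the prescribed masses. They depend analytically on $f$, with values in each $\mathcal H^s$. The map*

$$
(g,\nu)\longmapsto(\mathcal Lg-\nu\mathbf c,\ \text{class masses of }g) \tag{4}
$$

*is an isomorphism $\mathcal H^{s+2}\times\mathbb R^\kappa\to\mathcal H^s\times\mathbb R^\kappa$. Here $\nu$ acts by one constant on each class.*

*Proof.* Treat each class separately. After conjugation by the weight, the operator $\frac{D_z}2\Delta+\nabla\cdot(\gamma_zx\,\cdot)$ has a quadratic symbol with real part

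$$
-\tfrac{D_z}2|\xi|^2-\sum_i\big(\varepsilon\gamma_{z,i}-\tfrac{D_z}2\varepsilon^2\big)x_i^2 .
$$

This is negative definite. The operator is therefore globally elliptic, is Fredholm of index zero from $\mathcal H^{s+2}$ to $\mathcal H^s$, and has compact resolvent [19]. The remaining terms map $\mathcal H^{s+2}$ to $\mathcal H^{s+1}$, so they preserve these properties. All eigenfunctions lie in $\mathcal H^\infty$.

The scalar semigroups are positive and irreducible [20]. The switching rates are nonnegative and connect the class, so the coupled semigroup is positive and irreducible too. By the Krein–Rutman theorem, its dominant eigenvalue is algebraically simple and is the only eigenvalue with a nonnegative eigenfunction. That eigenfunction is strictly positive by the strong maximum principle.

Simplicity and index zero give the isomorphism (4). Analytic perturbation theory [21] gives analyticity in $f$ with respect to a $C_b^k$ norm, with $k$ depending on $s$. ∎

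### 2. The Taylor coefficients are algebraically independent

Fix $x_0\in\mathbb R^d$. Consider two families of functions of $f$:

$$
X:\quad \partial^\alpha f_{z,i}(x_0),\quad \alpha=0\text{ or }\operatorname{supp}\alpha\in\mathcal I_{z,i};
\qquad\qquad
Y:\quad\partial^\alpha c_z(x_0),\quad\alpha_1\le1.
$$

All other derivatives of $f$ vanish. All other derivatives of $\mathbf c$ at $x_0$ are determined recursively by Eq. (3).

**Proposition 2.** *No nonzero real polynomial in finitely many of the $X$ and $Y$ vanishes identically on $\mathcal F$.*

A *wave* $a$ consists of a state $z_a$, a gene $i_a$, an input set $I_a\in\mathcal I_{z_a,i_a}$, and a variable frequency $\eta_a\in\mathbb C^{I_a}\subset\mathbb C^d$. For a finite set $B$ of waves, put

$$
\eta_B=\sum_{a\in B}\eta_a,\qquad \pi_B=p(\eta_B).
$$

Define rational functions by

$$
\rho_\emptyset=1,\qquad \rho_B=\frac{n_B}{\pi_B},\qquad n_B=\sum_{a\in B}(\eta_B)_{i_a}\,\rho_{B\setminus a}. \tag{5}
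$$

Unrolling the recursion expresses $\rho_B$ as a sum over chains $\emptyset\subset C_1\subset\dots\subset C_{|B|}=B$ that add one wave at a time. The step that adds $a$ and produces $C$ contributes the factor $(\eta_C)_{i_a}/\pi_C$.

Now take each $\eta_a$ purely imaginary, with positive imaginary parts on $I_a$. Choose $\chi_a\in C_c^\infty(\mathbb R^{I_a})$ equal to one near the projection of $x_0$. Let $\phi_a$ be the complex perturbation of $f$ whose only nonzero component is

$$
(\phi_a)_{z_a,i_a}=\tfrac12D_{z_a}\,\tau\,\chi_a\,e^{\tau\eta_a\cdot(x-x_0)}.
$$

Let $\mathbf c_B$ and $\lambda_B$ be the mixed derivatives of $\mathbf c$ and $\lambda$ at $f=0$ in the directions $(\phi_a)_{a\in B}$, extended complex multilinearly. Write $\mathbf c^0$ for the steady state at $f=0$.

**Lemma 3.** *For nonempty $B$, as $\tau\to\infty$,*

$$
\tau^{-|\alpha|}\partial^\alpha c_{B,z}(x_0)\longrightarrow
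\begin{cases}
c_z^0(x_0)\,\eta_B^\alpha\,\rho_B&\text{if every wave in $B$ has state }z,\\
0&\text{otherwise.}
\end{cases}
$$

*Proof.* Differentiating Eq. (1) gives

$$
\mathcal L^0\mathbf c_B-\lambda_B\mathbf c^0=\sum_{a\in B}\nabla\cdot(\phi_a\mathbf c_{B\setminus a})+\sum_{\emptyset\ne C\subsetneq B}\lambda_C\,\mathbf c_{B\setminus C},
$$

and $\mathbf c_B$ has zero class masses. We claim that $\lambda_B=O(\tau^{-\infty})$ and that, in every $\mathcal H^s$,

$$
\mathbf c_B\sim e^{\tau\eta_B\cdot(x-x_0)}\sum_{k\ge0}\tau^{-k}A_{B,k},\qquad A_{B,k}\in\mathcal H^\infty .
$$

We use induction on $|B|$. The last sum in the equation is then $O(\tau^{-\infty})$.

Conjugating $\mathcal L^0$ by the exponential gives $\frac12\tau^2\pi_B\operatorname{diag}(D_z)$ plus terms of lower degree in $\tau$ that preserve $\mathcal H^\infty$. Our choice of frequencies ensures $\pi_B\neq0$, so the amplitudes can be found successively. A sufficiently long truncation solves the equation with $\lambda_B=0$ up to any prescribed negative power of $\tau$. Its class masses are $O(\tau^{-\infty})$ by nonstationary phase. The isomorphism (4) proves the claim.

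The leading amplitudes satisfy

$$
\pi_BA_{B,0,z}=\sum_{a\in B:\,z_a=z}(\eta_B)_{i_a}\chi_aA_{B\setminus a,0,z},\qquad A_{\emptyset,0,z}=c_z^0.
$$

Comparison with (5) proves the lemma. ∎

Call a complex choice of frequencies *good for $B$* if $\pi_B=0$, $n_B\ne0$, and $\pi_C\ne0$ for every nonempty proper subset $C\subset B$.

**Lemma 4.** *Each state has a set $B$ of waves with singleton input sets that covers all $d$ genes and admits a good point.*

We call such a set a *packet*. This lemma is where connectedness is used.

*Proof.* We build $B$ along a spanning tree. A *self wave* at $i$ acts on gene $i$ and has frequency $se_i$. An *edge wave* for $j\to i$ acts on gene $i$ and has frequency $te_j$. Each wave has its own variable.

Start with one arrow $j\to i$, its edge wave, and a self wave at $i$. Their individual values of $\rho$ are $0$ and $1/s$. Hence $n_B=1$, and any point with $s^2+t^2=0$ and $s\ne0$ is good.

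Suppose that $B$ covers a set $A$ of at least two genes, and that its waves act only on genes in $A$. Good points form a nonempty open subset of the quadric $\pi_B=0$. We can therefore choose one at which $(\eta_B)_k\ne0$ for every $k\in A$. There are two ways to add a gene.

*A new gene $j$ regulates $i\in A$.* Add the edge wave to obtain $B^+$, so that $\pi_{B^+}=\pi_B+t^2$. In $n_{B^+}$, the chains through $B$ contribute $(\eta_B)_i\,n_B/\pi_B$. Chains starting with the new wave contribute zero. All remaining denominators have the form $\pi_C$ or $\pi_C+t^2$, with $\emptyset\ne C\subsetneq B$.

Approach the old good point and $t=0$ through points with $\pi_B=-t^2\ne0$. The first contribution diverges and the others stay bounded. These points are eventually good for $B^+$.

*A new gene $i$ is regulated by $j\in A$.* Add the edge wave and a self wave at $i$. Then

$$
\pi_{B^+}=\pi_B+2t(\eta_B)_j+t^2+s^2.
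$$

At the old good point, fix a small $t\ne0$ and choose $s$ so that this vanishes. Among nonempty proper subsets of $B^+$, only $B$ now has a vanishing denominator. Indeed, subsets that meet $B$ in a nonempty proper part have nonzero denominators by continuity. The others give $\pm s^2$, $t^2$ and $s^2+t^2=-2t(\eta_B)_j$.

The chains through $B$ contribute

$$
\frac{s^2}{\pi_B+s^2}\cdot\frac{n_B}{\pi_B}
$$

to $n_{B^+}$. Move the old variables slightly so that $\pi_B\ne0$, and adjust $s$ to keep $\pi_{B^+}=0$. This contribution diverges as $\pi_B\to0$, while the others stay bounded. We again obtain good points. ∎

*Proof of Proposition 2.* Suppose that a nonzero polynomial $G$ vanishes on $\mathcal F$. Expand it in $X$ and $Y-Y(0)$. There is no constant term.

Give an $X$ variable of order $\alpha$ the weight $|\alpha|+1$, and give a $Y$ variable the weight $|\alpha|$. Let $G_*$ be the part of $G$ of highest weight. Among its monomials of least total degree, choose one with the most $Y$ factors. Say it has $k$ factors $Y$ and $l$ factors $X$. Let $G_{k,l}\neq0$ be the part of $G_*$ of this bidegree.

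Take $k$ packets $B_1,\dots,B_k$ in arbitrary states, and $l$ further single waves of arbitrary types. Use separate variables for all waves. Differentiate $G=0$ once along each wave. This distributes the waves in nonempty blocks among the factors of each monomial, and an $X$ factor can receive only one wave.

Divide by $\tau$ to the highest weight and let $\tau\to\infty$. By Lemma 3, we obtain an identity involving only $G_*$. In it, a $Y$ factor with block $B$ contributes the limit in Lemma 3. An $X$ factor with a wave $a$ of matching state and gene contributes $\frac12D_{z_a}\eta_a^\alpha$. The admissible frequencies are Zariski dense, so this is an identity of rational functions.

Let $Z$ be the variety $\pi_{B_1}=\dots=\pi_{B_k}=0$. It is a product of irreducible quadrics and linear spaces, and so is irreducible. No other denominator $\pi_C$ vanishes identically on $Z$:

- If $C$ contains one of the single waves, set all other variables to zero.
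- If $C$ meets a packet in a nonempty proper part, take a good point for that packet and set all other variables to zero.
- Otherwise $C$ is a union of at least two packets. Keeping only two of them gives $\pi_C=2\eta_{B_\mu}\cdot\eta_{B_\nu}$, which is not identically zero because the cone $p=0$ spans $\mathbb C^d$.

Multiply the identity by $\prod_\nu\pi_{B_\nu}$ and restrict it to $Z$. Each subset occurs at most once as a denominator in each term. A term therefore survives only if every packet occurs in one of its chains.

Two disjoint packets cannot occur in the same chain. A surviving monomial thus has at least $k$ factors $Y$, and at most $l$ other factors. By our choice of $(k,l)$, it belongs to $G_{k,l}$. Its $Y$ blocks are exactly the packets.

Cancel the factors $c_z^0(x_0)$ and $n_{B_\nu}$, which are nonzero on $Z$ by Lemma 4. We conclude that the polarization of $G_{k,l}$ vanishes on all choices of vectors of the following kinds:

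- in its $Y$ arguments, $(\zeta^\alpha)_\alpha$ placed in one state, with $p(\zeta)=0$;
- in its $X$ arguments, $(\eta^\alpha)_\alpha$ placed in one component $(z,i)$, with $\eta\in\mathbb C^I$ and $I\in\mathcal I_{z,i}$.

These vectors span the respective spaces, by linear independence of the monomials involved. Hence $G_{k,l}=0$, a contradiction. ∎

### 3. Definition of the generic set

For $x_0\in\mathbb Q^d$, let $k_0\subset\mathbb R$ be the countable field generated by $D$, $\gamma$ and the Taylor coefficients of $r$ and $q$ at $x_0$. Call $f$ **generic** if the following hold.

**(G1)** At every rational $x_0$, the numbers $X$ and $Y$ are algebraically independent over $k_0$.

**(G2)** For $y\ne z$, there is no point at which $b_y-b_z$ and all its first derivatives vanish.

**Lemma 5.** *Generic networks form a residual set, which has probability one for every random network.*

*Proof.* Condition (G1) excludes countably many zero sets of analytic functions $G$. None of these functions is identically zero, by Proposition 2, so each zero set is closed and nowhere dense.

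For a random network, choose a finite combination $f_0$ of the $\varphi_n$ with $G(f_0)\ne0$. Let $T_N=\sum_{n>N}a_n\varphi_n$. With probability tending to one, $G(f_0+T_N)\ne0$. On that event, and for $N$ large, $G$ is conditionally a nonzero analytic function of $a_1,\dots,a_N$. It therefore vanishes with conditional probability zero. Let $N\to\infty$.

For (G2), fix a closed ball and put $g=b_y-b_z$. The self terms provide finitely many perturbations that move $(g(x),\partial_1g_1(x))\in\mathbb R^{d+1}$ in all directions, at every $x$ in the ball. By density, finitely many of the $\varphi_n$ do the same.

In any translate of such an $N$-dimensional family, the pairs of points and parameters at which this vector vanishes lie in a manifold of dimension $N-1$. The bad parameters therefore form a null set. The bad networks for the ball also form a closed set. Countably many balls complete the proof. ∎

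### 4. Differentiating with respect to the Taylor coefficients

In this section and the next, fix a generic $f$ and a rational $x_0$. Identify smooth functions with their Taylor series in $t=x-x_0$.

Let $K$ be the fraction field of $\mathbb R[[t]]$, and let $\mathcal D=K[\partial_1,\dots,\partial_d]$ be the ring of differential operators over $K$. It is filtered by order, with associated graded ring $K[\xi]$. Put

$$
\mathcal O=K[\xi]/(p),\qquad \mathbb F=\operatorname{Frac}\mathcal O .
$$

We use a standard fact about filtered rings [22]. For a finitely generated $\mathcal D$-module $M$, let $\mu(M)$ be the length of the localization $(\operatorname{gr}M)_{(p)}$, computed from any good filtration. Then $\mu(M)$ does not depend on that filtration and is additive in short exact sequences. Good filtrations induce good filtrations on submodules and quotients.

Call an operator *noncharacteristic* if its principal symbol is not divisible by $p$. Call an element $u$ of a module *negligible* if a noncharacteristic operator annihilates it. This is equivalent to $\mu(\mathcal Du)=0$. Hence the negligible elements form a submodule, and the quotient by it has no nonzero negligible elements.

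For the system (3), let $M=\mathcal D^m/\mathcal D^mP$, where $\mathcal D^m$ consists of row vectors. A nonzero row $B$ satisfies $\sigma(BP)=p\,\sigma(B)$, where $\sigma$ denotes the principal symbol. Therefore

$$
\operatorname{gr}M=\mathcal O^m,\qquad\mu(M)=m, \tag{6}
$$

and $M$ has no nonzero negligible elements.

We next account for the constants $\lambda$. Let $Y_{<n}$ denote the $Y$ variables of order less than $n$. The transcendence degree of $\lambda$ over $k_0(X,Y_{<n})$ is nonincreasing in $n$, so it is constant for $n\ge n_0$, say. By (G1) and additivity of transcendence degree, the remaining $Y$ are algebraically independent over

$$
k_1=k_0(X,\lambda,Y_{<n_0}).
$$

Let $\mathrm{Der}$ be the set of derivations $\delta:\mathbb R\to\mathbb R$ that vanish on $k_1$. Such a derivation can take arbitrary prescribed values on the remaining $Y$. To see this, extend them to a transcendence basis of $\mathbb R$ over $k_1$.

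Each $\delta$ acts on power series coefficient by coefficient. It extends to $K$, commutes with the $\partial_i$, and annihilates the coefficients of $P$.

Let $N$ be the $\mathcal D$-module of all maps $\mathrm{Der}\to K$, with operators acting on values. For $u\in K$, define $du\in N$ by $du(\delta)=\delta u$. Then $P\,d\mathbf c=0$.

**Lemma 6.** *If $u$ is composite, then $du$ is negligible.*

*Proof.* The coordinates satisfy $dx_i=0$, since $x_0$ is rational. Suppose that $u=\Phi(u_1,\dots,u_s)$ with $s<d$, and that each $du_j$ is negligible.

There is a nonzero vector field $E$ over $K$ with $Eu_j=0$ for all $j$, because these are fewer than $d$ linear conditions. After clearing denominators, $E$ annihilates every formal power series in the quantities $u_j-u_j(x_0)$. By the chain rule, for each $\delta$,

$$
\delta u-\sum_j(\partial_j\Phi)(u_1,\dots,u_s)\,\delta u_j
$$

is such a series. Thus $E$ annihilates $du-\sum_j(\partial_j\Phi)\,du_j$. The symbol of $E$ is a nonzero linear form, so $E$ is noncharacteristic. Induction on the formula finishes the proof. ∎

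**Lemma 7.** *If $B\in\mathcal D^m$ and $B\,d\mathbf c=0$, then $B\in\mathcal D^mP$.*

*Proof.* Let $g$ be a real formal solution of $Pg=0$ with no terms of degree below $n_0$. Choose $\delta$ so that $\delta\mathbf c$ and $g$ have the same coefficients with $\alpha_1\le1$. These coefficients determine a formal solution, so $\delta\mathbf c=g$. Hence $Bg=0$. The same holds for complex $g$.

Reduce $B$ modulo $\mathcal D^mP$ and clear denominators. We may then assume that

$$
B_z=\sum_{\alpha_1\le1}B_{z,\alpha}(t)\,\partial^\alpha,\qquad B_{z,\alpha}\in\mathbb R[[t]].
$$

Suppose that $B\ne0$. Give $t$ degree $1$ and $\partial$ degree $-1$. Let $B^0$ be the part of $B$ of lowest degree.

For $p(\zeta)=0$, the polynomial $(\zeta\cdot t)^n$ is harmonic. Placed in any one component $z$, it is the lowest term of a formal solution of $Pg=0$. Indeed, the higher terms can be found successively, since $\Delta$ maps homogeneous polynomials onto those of degree two less.

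For all large $n$, the lowest term of $Bg=0$ gives

$$
\sum_j n(n-1)\cdots(n-j+1)\,(\zeta\cdot t)^{-j}\sum_{|\alpha|=j}B^0_{z,\alpha}(t)\,\zeta^\alpha=0 .
$$

The falling factorials are linearly independent functions of $n$. Each inner sum therefore vanishes on the cone $p=0$. Since $\alpha_1\le1$, we get $B^0=0$, a contradiction. ∎

Let $\bar N$ be the quotient of $N$ by its negligible elements. Let $\omega_z$ be the class of $dc_z$, and put $\omega=\sum_z\omega_z$. By Lemma 7, and because $M$ has no nonzero negligible elements,

$$
L:=\sum_z\mathcal D\omega_z\cong M. \tag{7}
$$

### 5. Separating the hidden states

Let $H=\sum_i\xi_i\,\partial/\partial t_i$ act on the coefficients in $K$. It is a derivation of $K[\xi]$, $\mathcal O$ and $\mathbb F$. Define

$$
v_y=b_y\cdot\xi,\qquad w_{k,y}=(2H-v_y)^k1,\qquad W=\det(w_{k,y})_{0\le k<m,\ 1\le y\le m}.
$$

For $m=1$ we have $W=1$.

**Lemma 8.** *If $m\ge2$, then $p,W,HW$ is a regular sequence in $K[\xi]$.*

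*Proof.* Restrict these three homogeneous polynomials to the first three coordinates of $\xi$. It suffices to show that their resultant is nonzero. Their common zero set then has codimension three, which gives a regular sequence.

The value of the resultant at $t=0$ is a polynomial in $X$ over $k_0$. By (G1), we need only one choice of $X$ at which it is nonzero. The self terms allow the choice

$$
b_y=s\,(y,y^2,y^3,0,\dots,0)+y\,t_1e_1 ,
$$

for which $Hv_y=y\xi_1^2$ and $H^2v_y=0$. Put $n=m(m-1)/2$ and

$$
\ell_{yz}=(y-z)\xi_1+(y^2-z^2)\xi_2+(y^3-z^3)\xi_3 .
$$

Up to sign, $W$ is the Vandermonde determinant of the $v_y$, plus terms of degree at most $n-2$ in them. At $t=0$, as $s\to\infty$,

$$
s^{-n}W\to\pm\prod_{y<z}\ell_{yz},\qquad
s^{1-n}HW\to\pm\,\xi_1^2\sum_{y<z}(y-z)\prod_{\substack{y'<z'\\(y',z')\ne(y,z)}}\ell_{y'z'} .
$$

The real linear forms $\xi_1$ and $\ell_{yz}$ are pairwise nonproportional. Any two of them meet in a real point of the projective plane, and the conic $p=0$ has no real points. At a zero of the first limit on the conic, exactly one $\ell_{yz}$ therefore vanishes, and $\xi_1\ne0$. The second limit is nonzero there. Hence the resultant is nonzero for large $s$. ∎

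**Lemma 9.** *Let $v'\in\mathcal O$ and $\beta_1,\dots,\beta_m\in\mathbb F$. Suppose that*

$$
(2H+v_y-v')\beta_y\in\mathcal O\ \text{ for all }y,\qquad\sum_y\beta_y\in\mathcal O .
$$

*Then every $\beta_y$ lies in $\mathcal O$. If all the displayed quantities are zero, then every $\beta_y$ is zero.*

*Proof.* The case $m=1$ is immediate. In general,

$$
(2H-v')(w_{k,y}\beta_y)=w_{k+1,y}\beta_y+w_{k,y}(2H+v_y-v')\beta_y .
$$

By induction, $\sum_yw_{k,y}\beta_y\in\mathcal O$ for all $k$. Cramer's rule gives $W\beta_y\in\mathcal O$. If the displayed quantities vanish, it gives $W\beta_y=0$, and so $\beta_y=0$.

Since $H\beta_y\in\mathcal O+\mathcal O\beta_y$, we also have

$$
(HW)\beta_y=H(W\beta_y)-W\,H\beta_y\in\mathcal O .
$$

Thus $(HW)(W\beta_y)\in W\mathcal O$. By Lemma 8, $W\beta_y\in W\mathcal O$, so $\beta_y\in\mathcal O$. ∎

Now take a rival defined near $x_0$. Expand Eq. (2), and divide each equation by its coefficient of $\partial_1^2$. Call the resulting system $P'$. Its coefficients are composite.

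**Proposition 10.** *We have $m'\ge m$. If $m'=m$, then after relabeling, $P'$ and $P$ have the same Taylor series at $x_0$.*

*Proof.* Let $\omega'_z\in\bar N$ be the class of $dc'_z$, and let $L'=\sum_z\mathcal D\omega'_z$. Apply $d$ to the rival's equations. By Lemma 6, the terms in which $d$ falls on a coefficient are negligible. Hence

$$
P'\boldsymbol\omega'=0,\qquad\sum_z\omega'_z=\omega .
$$

*Step 1: counting states.* For $u\in L$ of order at most $n$, write $\sigma_n(u)\in\mathcal O^m$ for its symbol in degree $n$. For an operator $A$ of order $n$, the commutator $[\Delta,A]$ has symbol $2H\sigma(A)$ in degree $n+1$. Together with Eq. (3), this shows that $\Delta u$ has order at most $n+1$, and

$$
\sigma_{n+1}(\Delta u)_y=(2H-v_y)\,\sigma_n(u)_y . \tag{8}
$$

In particular, $\sigma_k(\Delta^k\omega)=(w_{k,y})_y$. For $0\le k<m$ these vectors are independent over $\mathbb F$, since $W\ne0$ in $\mathcal O$. It follows that $\mu(\mathcal D\omega)=m$ and $\mu(L/\mathcal D\omega)=0$.

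Let $M'=\mathcal D^{m'}/\mathcal D^{m'}P'$, and let $p'_z$ be the principal symbol of the rival's $z$th equation. The module $\operatorname{gr}M'$ is a quotient of $\bigoplus_zK[\xi]/(p'_z)$. Since $M'$ maps onto $L'$, and $L'$ contains $\mathcal D\omega$,

$$
m\le\mu(L')\le\mu(M')\le\#\{z:p'_z=p\}\le m' .
$$

This proves the first claim.

Assume from now on that $m'=m$. Every $p'_z$ then equals $p$, so $P'$ has the form (3), with coefficients $b'$ and $V'$. The kernel of $M'\to L'$ has $\mu=0$. Since $M'$ has no nonzero negligible elements, $L'\cong M'$.

*Step 2: expressing the true states in terms of the rival's.* Let $L^+$ be the submodule of those $u\in\bar N$ for which $Au\in L'$ for some noncharacteristic $A$. It contains every $\omega_y$, because $\mu(L/\mathcal D\omega)=0$.

Extend the order and symbol of $L'$ to nonzero $u\in L^+$ by

$$
\operatorname{ord}u=\operatorname{ord}(Au)-\operatorname{ord}A,\qquad
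\sigma(u)=\sigma(Au)/\sigma(A)\in\mathbb F^m .
$$

Since $\mu(\mathcal D/\mathcal DA)=0$, every $B\in\mathcal D$ satisfies an identity $A_1B=B_1A$ with $A_1$ noncharacteristic. This is the Ore condition. It shows that the definitions do not depend on $A$, that $\sigma_n$ is additive on elements of order at most $n$, and that operators act on symbols by multiplication.

Put $v'_z=b'_z\cdot\xi$. The identity $A\Delta u=\Delta Au-[\Delta,A]u$ extends (8) to $L^+$, with $v'_z$ in place of $v_y$. Consequently, suppose that $u_1,\dots,u_m\in L^+$ have order at most $n$, and set $\beta_{yz}=\sigma_n(u_y)_z$. Then $(Pu)_y$ has order at most $n+1$, and

$$
\sigma_{n+1}\big((Pu)_y\big)_z=(2H+v_y-v'_z)\,\beta_{yz}. \tag{9}
$$

*Step 3: matching the drifts.* Apply (9) to $u_y=\omega_y$, with $n$ the largest of their orders. Its left side is zero.

The sum $\omega$ has order zero and symbol $(1,\dots,1)$, so $n\ge0$. If $n>0$, then $\sum_y\beta_{yz}=0$ for each $z$. Lemma 9 would give $\beta=0$, contrary to the choice of $n$. Hence $n=0$ and $\sum_y\beta_{yz}=1$.

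By Lemma 9, each $\beta_{yz}$ lies in $\mathcal O$. It has degree zero, so it lies in $K$. Eq. (9) now becomes

$$
2\nabla\beta_{yz}=(b'_z-b_y)\,\beta_{yz}.
$$

Whenever $\beta_{yz}\ne0$, the field $b'_z-b_y$ therefore has zero curl.

For $y\ne y'$, the field $b_y-b_{y'}$ has nonzero curl. Indeed, an arrow $j\to i$ in state $y$ makes one component of this curl at $x_0$ a nonzero linear polynomial in $X$, and (G1) applies.

So each column of $\beta$ has exactly one nonzero entry, which must equal $1$. If this entry is in position $(y,z)$, then $b'_z=b_y$.

*Step 4: matching growth and switching.* Put

$$
u_y=\omega_y-\sum_z\beta_{yz}\,\omega'_z .
$$

These elements have negative order and sum to zero. Since the drifts match,

$$
Pu=C\boldsymbol\omega',\qquad C=\beta V'-V\beta ,
$$

where $C$ is a matrix over $K$.

Suppose that $u\ne0$. Let $n\le-1$ be the largest order of its components, and let $\tilde\beta$ be their matrix of symbols in degree $n$. If $n=-1$, the left side of (9) is $C_{yz}$. If $n\le-2$, then $C\boldsymbol\omega'$ has negative order, which forces $C=0$.

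In both cases Lemma 9 applies to each column of $\tilde\beta$ and puts its entries in $\mathcal O$. They have negative degree, so they vanish. This contradicts the choice of $n$. Hence $u=0$, and then $C=0$.

Each $\omega_y$ is nonzero by (7), so no row of $\beta$ vanishes. Thus $\beta$ is a permutation matrix. After relabeling, $b'=b$ and $V'=V$. ∎

### 6. Proofs of the main results

*Proof of Theorem 1.* Take $f$ generic in the sense of Section 3. Lemma 5 gives the required size of this set. Part (a) follows from Proposition 10 at any rational point of $U$.

Suppose that $m'=m$. For each permutation of the states, consider the set of points of $U$ at which the coefficients of $P'$ and $P$, and their first derivatives, agree under that permutation. These finitely many sets are closed in $U$. They contain all rational points of $U$ by Proposition 10, so they cover $U$. They are disjoint by (G2). Since $U$ is connected, one of them equals $U$.

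Undoing the normalization proves (b), with $h_z=D'_{z,11}/D_z$. ∎

*Proof of Corollary 2.* Comparing second-order terms gives $D'_z=h_zD_z\,\mathrm{Id}$. Since $D'_{z,ii}$ depends only on $x_i$ for every $i$, all partial derivatives of $h_z$ vanish. The first-order terms then give $J'_z=h_zJ_z$, and the off-diagonal terms give $q'_{zy}=h_zq_{zy}$. The remaining terms give

$$
R'_z-\sum_{y\ne z}q'_{yz}=h_z\Big(R_z-\sum_{y\ne z}q_{yz}\Big),
$$

which is the stated formula. ∎

*Proof of Corollary 3.* If $F$ were composite on a box, the PBA equation would define a one-state rival there. For $m\ge2$, this contradicts Theorem 1(a). For $m=1$, Corollary 2 would make $J$ a gradient on the box. This is impossible, because an arrow of the wiring diagram gives $J$ a nonzero curl at every rational point, by (G1).

If $\partial_1\cdots\partial_dF$ vanished on a box, then $F$ would be a sum of $d$ smooth functions there, each omitting one variable. It would thus be composite. Finally, if some $\partial_i\partial_jF$ with $i\ne j$ vanished on a box, then so would $\partial_1\cdots\partial_dF$. ∎
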